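# Short Proofs of the Convexity Condition and the Legendre-Fenchel Formula for Products of Positive Definite Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao (Appl. Math. Optim. 62, 411–434, 2010) proved that a product of $m$ positive definite quadratic forms is convex if the condition numbers of the pairwise scaled matrices lie below a threshold, which tends to 1 as $m$ grows. He also found the Legendre-Fenchel transform of a convex product. We give short, self-contained proofs of both theorems. The first proof compares two forms at two vectors and then picks a common point of $m$ intervals. It gives the larger threshold 16 for every $m$. A different choice of the two vectors gives $17+12\sqrt2$, which is best possible for every even $m$ in dimension at least two. The second proof reads Zhao's system of equations directly from the gradient of the product and needs no fixed-point theorem.

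**Keywords** Convex analysis · Quadratic forms · Positive definite matrices · Condition numbers · Legendre-Fenchel transform

## 1 Introduction

Products of convex functions are the basic objects of multiplicative programming, and they need not be convex. This already happens for

$$f(y)=\prod_{i=1}^m q_i(y),\qquad q_i(y)=\tfrac12\,y^TA_iy,$$

where $m\ge2$ and $A_1,\dots,A_m$ are real symmetric positive definite $n\times n$ matrices. Two questions arise: *which conditions on the matrices make $f$ convex, and how can one compute its Legendre-Fenchel transform*

$$f^*(x)=\sup_{y\in R^n}\,\bigl(x^Ty-f(y)\bigr)\,?$$

For two factors, the second question was posed by Hiriart-Urruty [1, Question 11]. It was answered by Zhao [5] when $f$ is convex, and by Xia [4] without that assumption.

For general $m$, Zhao [6] proved two main theorems. Let $\kappa_{ij}$ be the ratio of the largest to the smallest eigenvalue of the scaled matrix $A_j^{-1/2}A_iA_j^{-1/2}$. Theorem 2.3 of [6] states that $f$ is convex if

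$$\kappa_{ij}\le\gamma_m:=\frac{2m+1+2\sqrt{4m-2}}{2m-3}\qquad\text{for all } i\ne j. \tag{1}$$

Its proof distributes the Hessian over pairs of forms and estimates each piece by a lemma derived from Wielandt's inequality. Theorem 3.6 of [6] expresses $f^*$, for convex $f$, through any positive solution of a system of $m-1$ equations. Its proof uses five lemmas, including the inversion of a block matrix and an application of Brouwer's theorem.

The closest later work on convexity is that of Lin and Sinnamon [2]. They improved (1) and obtained a necessary and sufficient condition for two factors, where the threshold is $17+12\sqrt2$. Their Lemma 2.2, restated and derived from a generalized Wielandt inequality in [3, Sect. 3], is the estimate

$$2\,\frac{y^TA_ix}{y^TA_iy}\,\frac{y^TA_jx}{y^TA_jy}\ \ge\ -\delta_{ij}^2\left(\frac{x^TA_ix}{y^TA_iy}+\frac{x^TA_jx}{y^TA_jy}\right),\qquad \delta_{ij}=\frac{\sqrt{\kappa_{ij}}-1}{\sqrt{\kappa_{ij}}+1}.$$

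Summed over pairs, it gives convexity when $\sum_{j\neq i}\delta_{ij}^2\le\frac12$ for every $i$. Here too each pair contributes its own loss, so the admissible common bound on the $\kappa_{ij}$ tends to 1.

This paper proves both theorems of [6] by more elementary means. For convexity, we attach an interval to each form. One line shows that any two of the intervals meet, and a point common to all of them bounds the whole Hessian from below by a sum of three squares. No Wielandt-type inequality is invoked, and the Hessian is not split into pairs. The argument also gives a threshold independent of $m$, which to our knowledge is new. For the transform, we keep the use of stationary points and Euler's identity from [6], but replace the five lemmas by one formula for the gradient.

Section 2 treats convexity and Section 3 treats the transform. Section 4 concludes.

## 2 Which Condition Numbers Guarantee Convexity?

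The notation $f,q_i,A_i,\kappa_{ij}$ is kept throughout. In particular, $m\ge2$ and every $A_i$ is symmetric positive definite.

For $u\ne0$, the ratio $q_i(u)/q_j(u)$ is the Rayleigh quotient of $A_j^{-1/2}A_iA_j^{-1/2}$ at $A_j^{1/2}u$, so it lies between the extreme eigenvalues of that matrix. Hence

$$q_i(u)\,q_j(v)\le\kappa_{ij}\,q_j(u)\,q_i(v)\qquad\text{for all }u,v\in R^n. \tag{2}$$

Fix a point $y\ne0$ and a direction $x$. For each $i$, write $x=a_iy+w_i$ with $y^TA_iw_i=0$, and put $c_i=\sqrt{q_i(w_i)/q_i(y)}$. By orthogonality, for all real $t$,

$$p_i(t):=\frac{q_i(x-ty)}{q_i(y)}=(t-a_i)^2+c_i^2,\qquad \frac{q_i(y+tx)}{q_i(y)}=(1+a_it)^2+c_i^2t^2. \tag{3}$$

Taking $u=x-ty$ and $v=x-t'y$ in (2) gives

$$p_i(t)\,p_j(t')\le\kappa_{ij}\,p_j(t)\,p_i(t')\qquad\text{for all }t,t'\in R. \tag{4}$$

The interval attached to $q_i$ is $[a_i-c_i,\,a_i+c_i]$. The next lemma assumes that these intervals meet pairwise. Its first step is the classical one-dimensional case of Helly's theorem.

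**Lemma 2.1** *If $|a_i-a_j|\le c_i+c_j$ for all $i\neq j$, then $x^T\nabla^2f(y)x\ge0$.*

*Proof* We have $a_i-c_i\le a_j+c_j$ for all $i,j$, so $s=\max_i(a_i-c_i)$ belongs to every interval. Thus $(s-a_i)^2\le c_i^2$, that is,

$$c_i^2-a_i^2\ge s^2-2sa_i\qquad(i=1,\dots,m). \tag{5}$$

Put $S=\sum_ia_i$. Multiplying the second identities in (3) over $i$ and comparing coefficients of $t^2$, we obtain

$$\frac{x^T\nabla^2f(y)x}{2f(y)}=\sum_i(a_i^2+c_i^2)+4\sum_{i<j}a_ia_j=\sum_i(c_i^2-a_i^2)+2S^2. \tag{6}$$

By (5), this is at least

$$ms^2-2sS+2S^2=(m-1)s^2+(s-S)^2+S^2\ge0.\qquad\square$$

**Theorem 2.2** *If $\kappa_{ij}\le16$ for all $i\ne j$, then $f$ is convex.*

*Proof* For any $y\ne0$ and any $x$, inequality (4) with $t=a_j$ and $t'=a_i$ gives

$$(a_i-a_j)^4\le p_i(a_j)\,p_j(a_i)\le16\,c_i^2c_j^2\le(c_i+c_j)^4 .$$

By Lemma 2.1, $\nabla^2f(y)$ is positive semi-definite for $y\ne0$. By continuity, the same holds at $y=0$. □

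**Corollary 2.3** (Zhao [6, Theorem 2.3]) *If (1) holds, then $f$ is convex.*

*Proof* With $\chi=\sqrt{2/(2m-1)}$, we have $\gamma_m=(1+\chi)/(1-\chi)$. This decreases with $m$, so $\gamma_m\le\gamma_2=5+2\sqrt6<16$. □

This completes the proof of the convexity theorem of [6]. The rest of the section shows that the best constant independent of $m$ is obtained by moving the two test points slightly outward.

**Proposition 2.4** (i) *If $\kappa_{ij}\le17+12\sqrt2$ for all $i\ne j$, then $f$ is convex.*

(ii) *Let $n\ge2$ and $K>17+12\sqrt2$. For every even $m$, and for every sufficiently large odd $m$, there is a nonconvex product of $m$ positive definite forms with all $\kappa_{ij}\le K$.*

*Proof* (i) It suffices to verify the hypothesis of Lemma 2.1 for all $y\neq 0$ and all $x$. Suppose that $a_j-a_i>c_i+c_j$ for some $i\neq j$, and take

$$t=a_j+(\sqrt2-1)c_j,\qquad t'=a_i-(\sqrt2-1)c_i .$$

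Then $p_j(t)=(4-2\sqrt2)c_j^2$ and $p_i(t')=(4-2\sqrt2)c_i^2$. Since $t-a_i>c_i+\sqrt2c_j\ge 0$,

$$p_i(t)>(c_i+\sqrt2c_j)^2+c_i^2=2c_i^2+2c_j^2+2\sqrt2\,c_ic_j\ge(4+2\sqrt2)\,c_ic_j .$$

In the same way, $p_j(t')>(4+2\sqrt2)c_ic_j$. Therefore

$$p_i(t)\,p_j(t')>\left(\frac{4+2\sqrt2}{4-2\sqrt2}\right)^2p_j(t)\,p_i(t')=(17+12\sqrt2)\,p_j(t)\,p_i(t'),$$

which contradicts (4).

(ii) We use copies of a diagonal pair of the kind studied in [6, Proposition 2.6]. Put $\rho=\sqrt K>3+2\sqrt2$ and $k=\lfloor m/2\rfloor$. Take $k$ copies of $\mathrm{diag}(\rho,1,1,\dots,1)$ and $k$ copies of $\mathrm{diag}(1,\rho,1,\dots,1)$. If $m$ is odd, add the identity matrix. Then all $\kappa_{ij}\le\rho^2=K$.

Let $y=(1,1,0,\dots,0)^T$, $x=(1,-1,0,\dots,0)^T$ and $\delta=(\rho-1)/(\rho+1)$, so that $\delta^2>\frac12$. The three kinds of matrices give $a_i=\delta$, $-\delta$ and $0$, respectively. In each case $a_i^2+c_i^2=q_i(x)/q_i(y)=1$. Thus $S=0$. Identity (6), which depends only on (3), now gives the value $m-4k\delta^2$. This is negative for $m=2k$, and for $m=2k+1$ once $k$ is large. □

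*Remark 2.5* The hypothesis of (i) is equivalent to $\delta_{ij}^2\le\frac12$ for all $i\ne j$. So in the condition $\sum_{j\ne i}\delta_{ij}^2\le\frac12$ of the Introduction, the sum may be replaced by a maximum. For $m=2$, Proposition 2.4 is contained in [2].

## 3 The Formula for the Legendre-Fenchel Transform

Fix $x\ne0$. For $\alpha=(\alpha_2,\dots,\alpha_m)$ with positive entries, define

$$C(\alpha)=A_1+\sum_{k=2}^m\frac{A_k}{\alpha_k},\qquad G_x(\alpha)=(2m-1)\left(\frac1{\prod_{k=2}^m\alpha_k}\right)^{\frac1{2m-1}}\left(\frac{x^TC(\alpha)^{-1}x}{2m}\right)^{\frac m{2m-1}} .$$

Zhao's system [6, (21)] is

$$\alpha_k=\frac{x^TC(\alpha)^{-1}A_kC(\alpha)^{-1}x}{x^TC(\alpha)^{-1}A_1C(\alpha)^{-1}x},\qquad k=2,\dots,m. \tag{7}$$

By a solution we always mean one with positive entries. For $y\neq0$, put

$$r(y)=\left(\frac{q_2(y)}{q_1(y)},\dots,\frac{q_m(y)}{q_1(y)}\right).$$

This vector is unchanged when $y$ is rescaled, and (7) reads $\alpha=r(C(\alpha)^{-1}x)$. The product rule gives

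$$\nabla f(y)=f(y)\sum_{k=1}^m\frac{A_ky}{q_k(y)}=\frac{f(y)}{q_1(y)}\,C(r(y))\,y\qquad(y\ne0). \tag{8}$$

**Lemma 3.1** *The solutions of (7) are exactly the vectors $r(y)$ with $\nabla f(y)=x$. For each such $y$,*

$$G_x(r(y))=x^Ty-f(y).$$

*Proof* Let $\alpha$ solve (7) and put $z=C(\alpha)^{-1}x$. Then $r(z)=\alpha$, so (8) shows that $\nabla f(z)$ is a positive multiple of $x$. Since $\nabla f$ is homogeneous of degree $2m-1$, some positive multiple $y$ of $z$ satisfies $\nabla f(y)=x$. Moreover, $r(y)=\alpha$.

Conversely, let $\nabla f(y)=x$. Then $y\ne0$, because $\nabla f(0)=0$. With $\alpha=r(y)$, formula (8) gives

$$C(\alpha)^{-1}x=\frac{f(y)}{q_1(y)}\,y .$$

Applying $r$ to both sides shows that $\alpha$ solves (7). Euler's identity gives $x^Ty=2mf(y)$, and so

$$\frac{x^TC(\alpha)^{-1}x}{2m}=\frac{f(y)^2}{q_1(y)},\qquad\text{while}\qquad\prod_{k=2}^m\alpha_k=\frac{f(y)}{q_1(y)^m}.$$

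Substituting these into the definition of $G_x$ yields $G_x(\alpha)=(2m-1)f(y)=x^Ty-f(y)$. □

**Theorem 3.2** *We have $f^*(0)=0$. For $x\ne0$, system (7) has a solution, and*

$$f^*(x)=\max\{G_x(\alpha):\alpha\text{ solves (7)}\}. \tag{9}$$

*If $f$ is convex, then $f^*(x)=G_x(\alpha)$ for every solution $\alpha$ of (7).*

*Proof* Since $f\ge0$ and $f(0)=0$, we have $f^*(0)=0$. Let $x\neq0$. Positive definiteness gives $f(y)\ge\varepsilon\|y\|^{2m}$ for some $\varepsilon>0$, so the function $y\mapsto x^Ty-f(y)$ attains its supremum. Hence it has a stationary point, and $f^*(x)$ is the largest of its values at stationary points. These are the points with $\nabla f(y)=x$, so Lemma 3.1 gives both the solvability of (7) and formula (9). If $f$ is convex, every stationary point is a maximizer, and all the values in (9) coincide. □

*Remark 3.3* The convex case of Theorem 3.2 is [6, Theorem 3.6]. The solvability of (7) is the statement obtained from Brouwer's theorem in [6, Lemma 3.3]. The bounds in that lemma also follow, since $\alpha_k=q_k(y)/q_1(y)$ lies between the extreme eigenvalues of $A_1^{-1/2}A_kA_1^{-1/2}$. Formula (9) covers the nonconvex case left open in [6, Remark 3.7], which was settled for $m=2$ by Xia [4].

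## 4 Conclusions

Both main theorems of [6] have short elementary proofs. The convexity condition follows from the Rayleigh quotient bound at two vectors and a common point of $m$ intervals. The formula for the transform follows from the gradient identity (8) and the existence of a maximizer.

The same arguments show that $17+12\sqrt2$ is the largest bound on the scaled condition numbers that guarantees convexity for all $m$ and $n$. They also show that, without convexity, the transform at $x\ne0$ is the largest value of Zhao's expression over the positive solutions of his system. The exact convexity threshold for a fixed odd $m$ is not determined here.
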